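\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ex}{\mathrm{e}}

\begin{document}

\title{Nonovershooting Cooperative Output Regulation on Unknown Networks: Exact Conditions for Uninformed Linear Agents with a Neutrally Stable Exosystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when cooperative output regulation can be achieved without overshoot, from a neighbourhood of a given compact set of initial conditions, by controllers that know nothing about the network. The agents are strictly proper, stabilizable and detectable linear systems with solvable regulator equations, and the exosystem is neutrally stable. Each agent knows the initial signs of its errors, and each error depends on a persistent signal that the agent cannot observe by itself. We prove that overshoot can be avoided on all jointly connected switching networks if and only if each agent, left alone, can keep its errors away from zero with a bounded state. We also give exact conditions for linear time-invariant protocols with diffusive coupling. These differ for fixed and switching networks: a real unstable zero can rule out every such protocol on switching networks, even when one succeeds on all fixed networks. A scalar nonlinear gain removes this obstruction. For right invertible agents without imaginary zeros, the sets of initial conditions that some protocol can handle are described explicitly.
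\end{abstract}

\section{Introduction}
We study a group of $N$ linear agents described by
\begin{equation}\label{eqsys}
\Sigma_i:\begin{cases}
\dot x_i = A_ix_i+B_iu_i+E_iw, \quad x_i(0)=x_{i,0}\\
y_i = C_{y,i}x_i+H_{y,i}w\\
e_i = C_{e,i}x_i+H_{e,i}w
\end{cases}
\end{equation}
with state $x_i$, control input $u_i$, measurement $y_i$ and regulated error $e_i$. References and disturbances are produced by the exosystem
\begin{equation}\label{exos}
\dot w=Sw,\qquad w(0)=w_0
\end{equation}
which acts as the leader of a communication network. Cooperative output regulation asks that every $e_i$ converge to zero. The regulation is \emph{nonovershooting} if no component of any $e_i$ changes sign.

Su and Huang solved the regulation problem with a distributed observer, on fixed networks \cite{SH12a,SH12b} and on switching networks \cite{SH12c}. Protocols that need no information on the graph or on $N$ have also been developed for synchronization, see for example \cite{NLSS20}. These designs do not address the sign of the transient.

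For a single plant, overshoot has a literature of its own. The scalar case is treated in \cite{DB03}, and monotonic scalar responses are characterized in \cite{D03,T25}. For multivariable plants, Schmid and Ntogramatzidis \cite{SN10} search for a nonovershooting state feedback from a known initial state, and \cite{NTSF16} gives exact conditions for globally monotonic tracking by state feedback.

Schmid and Dehghani Aghbolagh \cite{SA18} brought the two subjects together. They assume that the search of \cite{SN10} has succeeded for every agent, choose a large coupling gain from the spectrum of the graph Laplacian, and obtain nonovershooting regulation when the initial estimation errors are small enough. They note that the design needs global information about the graph, and they leave open how large the initial errors may be. More recently, \cite{LPWZ24} obtained finite-time nonovershooting consensus for chains of integrators.

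The two issues raised in \cite{SA18} are linked. An agent must avoid crossing a reference that it does not yet know, and on an unknown network it cannot tell how long it will have to wait. We therefore ask from which sets of initial conditions a single design can avoid overshoot on \emph{every} network.

We assume that $S$ is neutrally stable, that the usual conditions for output regulation hold, and that the initial signs of the errors are known. We also assume that the agents are uninformed, in the sense that each error depends on a persistent signal which is invisible in $y_i$. Under these assumptions, listed as (A.1)--(A.5) below, we prove the following.
\begin{enumerate}
\item Some causal protocol avoids overshoot on all switching networks if and only if each agent, with no communication at all, can keep its errors away from zero with a bounded state (Theorem~\ref{thm1}).
\item A linear time-invariant protocol with diffusive coupling avoids overshoot on all fixed networks if and only if each agent can perform this isolated task with a stabilizing linear controller and a constant bias. When the uncertainty is invisible in $y_i$, this is the same condition as in 1) (Theorem~\ref{thm2}).
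\item A linear protocol of this kind avoids overshoot on all switching networks if and only if each agent passes a sign test on the nonnegative real axis. The test does not depend on the size of the set of initial conditions. For a single-input single-output agent, it says that there is no zero in $[0,\infty)$ (Theorem~\ref{thm3}).
\item For right invertible agents without imaginary zeros, the condition in 1) is an explicit inequality between the initial state of the unstable zero dynamics and the envelope of the possible references (Theorem~\ref{thm4}).
\end{enumerate}
The first three results need neither invertibility nor minimum phase. The protocols add one scalar to the messages of \cite{SH12a}, and each agent designs its controller from its own model. To our knowledge, no necessary and sufficient conditions have been published for nonovershooting regulation on unknown networks.

Several ingredients have precedents. An auxiliary scalar is carried alongside the estimates in push-sum algorithms \cite{KDG03}, and positive systems bound estimation errors in interval observers \cite{GRH00}. The role of unstable zeros under output constraints is known from \cite{SHS02,HC07}, and our sign test is of the type introduced by Brammer \cite{B72}. Lemma~\ref{lemerl} is a form of the scalar positivity results of \cite{D03,T25}.

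Section~\ref{secmath} collects preliminaries, and Section~\ref{secpf} states the problem and describes isolated agents. Section~\ref{secps} contains the protocols and the main theorems. Section~\ref{secex} applies them to the aircraft model used in \cite{SA18}, and Section~\ref{secconc} concludes.

{\bf Notation.} Inequalities between vectors hold in every component, and $\one$ is a vector of ones. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $(f*g)(t)=\int_0^tf(t-r)g(r)\,dr$. The letter $c$ denotes positive constants that may change from line to line.

\section{Mathematical Preliminaries}\label{secmath}

\subsection{Graph Theory}
The exosystem is node $0$, and the agents are nodes $1,\dots,N$. The edge from node $j\in\{0,\dots,N\}$ to agent $i$ has weight $a_{ij}(t)\ge0$, and it is absent when its weight is zero.

The weights form a \emph{switching network} if they are bounded and piecewise continuous, and are jointly connected in the following sense. There are $T_0,\alpha_0>0$ such that, for every $t$, the edges with $\int_t^{t+T_0}a_{ij}\ge\alpha_0$ contain a spanning tree rooted at node $0$. A \emph{fixed network} is a switching network with constant weights. The designer knows none of $N$, $a_{ij}$, $T_0$ and $\alpha_0$.

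\begin{lemma}\label{lemnet}
Let $s_0\equiv0$ and
\begin{equation}\label{eqs}
\dot s_i=\sum_{j=0}^Na_{ij}(t)(s_j-s_i),\qquad s_i(0)=1 .
\end{equation}
On a switching network, $0\le s_i\le1$ and $s_i(t)\to0$. On a fixed network, (\ref{eqs}) reads $\dot s=-\gL s$ with $-\gL$ Hurwitz, and each $s_i$ is nonincreasing.
\end{lemma}

Convergence is the consensus theorem of Moreau \cite{M04}, and the Hurwitz property is standard \cite{SH12a}. The bounds hold because the transition matrices on the $N+1$ nodes are stochastic. Monotonicity follows from $\dot s(t)=\ex^{-\gL t}\dot s(0)$, since $\ex^{-\gL t}$ is nonnegative and $\dot s_i(0)=-a_{i0}$.

\subsection{Exponential polynomials and slow signals}
An \emph{exponential polynomial} $f$ is a finite linear combination of terms $t^k\ex^{\lambda t}$ with $\lambda\in\mathbb C$. Its \emph{persistent part} $f^\sharp$ collects the terms with $\mathrm{Re}\,\lambda\ge0$. The map $f\mapsto f^\sharp$ is linear and commutes with time shifts. We use the standard fact that $f(t)\to0$ if and only if $f^\sharp=0$, and we then call $f$ \emph{decaying}. The next two lemmas are proved in the Appendix.

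\begin{lemma}\label{lemslow}
Let $A_0$ be Hurwitz. There is $c>0$ such that the following holds for all small $\eps>0$. If $\kappa>0$ is locally Lipschitz, $|\dot\kappa|\le\eps\kappa$ and $\dot\Delta=A_0\Delta+\dot\kappa f$, then
\[
|\Delta(t)|\le c|\Delta(0)|+c\,\eps\,\kappa(t)\sup|f| .
\]
\end{lemma}

\begin{lemma}\label{lemerl}
Let $R$ be a real polynomial that is positive on $[-\eps,\infty)$, and let $\varphi(t)=t^\nu\ex^{-\eps t}$. For every large integer $\nu$ there is $c>0$ such that $R(d/dt)\varphi\ge c\varphi$ on $[0,\infty)$.
\end{lemma}

\section{Problem formulation}\label{secpf}
We are given a finite list of agent models of the form (\ref{eqsys}). Each comes with a nonempty compact set $K$ of initial conditions $\chi=(x_0,w_0)$. A network may contain any number of copies of each model. Our conditions concern one model at a time, so we drop the index $i$ where possible.

A \emph{protocol} specifies the message sent by the leader and assigns a controller to each model. The controller of agent $i$ computes its input and its outgoing message causally from $y_i$ and from the weights and messages on its incoming edges. It may be nonlinear, time-varying or infinite-dimensional. We require only that the closed loop have a unique solution on every interval $[0,T]$, with locally integrable inputs. A protocol is called \emph{linear} if it has the form
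\begin{equation}\label{linprot}
\begin{aligned}
\dot\zeta_i&=A_c\zeta_i+B_cy_i+B_\mu\mu_i,\qquad \zeta_i(0)=\zeta_0\\
u_i&=C_c\zeta_i+D_cy_i+D_\mu\mu_i\\
m_i&=J_\zeta\zeta_i+J_yy_i,\qquad m_0=J_0w\\
\mu_i&=\textstyle\sum_{j=0}^Na_{ij}(t)(m_j-m_i)
\end{aligned}
\end{equation}
where the order, the constant matrices and $\zeta_0$ may depend on the model.

\begin{problem}\label{P1}
For the class of fixed networks, or of switching networks, find a protocol, an open set $\gO\supset K$ for each model, and a constant $\bar c$ with the following properties. For every network in the class, whenever each $(x_{i,0},w_0)$ lies in the set $\gO$ of its model,
\begin{enumerate}
\item $e_i(t)\to0$ and $\limsup_{t\to\infty}|x_i(t)|\le\bar c$ for all $i$;
\item $e_i(t)\ge0$ for all $t\ge0$ and all $i$.
\end{enumerate}
A linear protocol must also make the closed-loop matrix Hurwitz on every fixed network.
\end{problem}

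\subsection{Assumptions}
Put
\[
\hat A=\begin{bmatrix}A&E\\0&S\end{bmatrix},\qquad \hat C_e=\begin{bmatrix}C_e&H_e\end{bmatrix}
\]
and let $\gN$ be the unobservable subspace of $([\,C_y\ H_y\,],\hat A)$. For every model we assume the following.
\begin{itemize}
\item[(A.1)] $S$ is neutrally stable: $\ex^{St}$ is bounded for $t\in\real$.
\item[(A.2)] $(A,B)$ is stabilizable and $(C_y,A)$ is detectable.
\item[(A.3)] There are matrices $\Pi$ and $\Gamma$ with
\[
\Pi S=A\Pi+B\Gamma+E,\qquad C_e\Pi+H_e=0 .
\]
\item[(A.4)] $\hat C_e\chi>0$ for all $\chi\in K$.
\item[(A.5)] For each $j$ there is $\chi\in\gN$ such that the $j$-th component of $\hat C_e\ex^{\hat At}\chi$ does not tend to zero.
\end{itemize}

\begin{remark}
Assumption (A.1) covers steps and sinusoids. Assumption (A.4) says that the initial signs of the errors are known. They are made positive by changing the signs of rows of $\hat C_e$. Assumption (A.5) says that every output needs the network. In a pure tracking problem, where $E=0$ and $H_y=0$, it holds if no row of $H_e$ is zero. It is used only to prove necessity.
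\end{remark}

\subsection{Isolated agents}
An agent without neighbours cannot distinguish initial conditions that differ by an element of $\gN$. For $\chi\in K$ we call $K_\chi=K\cap(\chi+\gN)$ a \emph{cell}.

\begin{definition}
A \emph{safe input} for a cell is a locally integrable function $u$ such that, for some $\delta>0$ and every initial condition in the cell, $x$ is bounded and $e(t)\ge\delta\one$ for all $t\ge0$.

A \emph{guard} for a compact set $K_0$ is a controller
\begin{equation}\label{guard}
\dot\zeta=A_c\zeta+B_cy+b,\quad u=C_c\zeta+D_cy,\quad \zeta(0)=\zeta_0
\end{equation}
with $b$ constant, which has a Hurwitz closed-loop matrix and gives $e(t)\ge\delta\one$ for some $\delta>0$, all $t\ge0$ and all $\chi\in K_0$.
\end{definition}

Neither notion involves a network or asks for regulation. In the variables $z=x-\Pi w$ and $v=u-\Gamma w$, the agent becomes the \emph{nominal system}
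\begin{equation}\label{nom}
\dot z=Az+Bv,\qquad e=C_ez .
\end{equation}
Let $(z,v)$ be a trajectory of (\ref{nom}) with $z(0)=0$. We \emph{superpose} it on a controller by subtracting $C_yz$ from the measurement that the controller receives and adding $v$ to its output. This adds $C_ez$ to the error, for every initial condition.

\begin{definition}
A real number $\lambda$ is \emph{critical} if there are no real vectors $z,v$ with $(\lambda I-A)z=Bv$ and $C_ez>0$.
\end{definition}

For a single-input single-output agent, the critical numbers $\lambda\ge0$ are its real nonnegative zeros. In general, Gordan's theorem of the alternative shows that $\lambda$ is critical if and only if there are $p$ and $g\ge0$, $g\ne0$, with $p^T(\lambda I-A)=g^TC_e$ and $p^TB=0$. Along every trajectory, $\beta=p^T(x-\Pi w)$ then satisfies
\begin{equation}\label{beta}
\dot\beta=\lambda\beta-g^Te .
\end{equation}
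The following lemmas are proved in the Appendix.

\begin{lemma}\label{lemmargin}
The restriction of $\ex^{\hat At}$ to $\gN$ is bounded for $t\ge0$. Under (A.5), for each open $\gO\supset K$ there is $\delta>0$ such that the following holds for all $\chi\in K$ and $T>0$. If an input gives $e\ge0$ on $[0,T]$ from every point of $\gO\cap(\chi+\gN)$, then it gives $e\ge\delta\one$ on $[0,T]$ from every point of $K_\chi$.
\end{lemma}

\begin{lemma}\label{lemzero}
Fix $\chi$ and $\delta,\bar c>0$. Suppose that for every $T$ some input gives, from $\chi$, a trajectory with $e\ge\delta\one$ on $[0,T]$, $e\ge0$ afterwards, and $\limsup|x(t)|\le\bar c$. Then $0$ is not critical.
\end{lemma}

\begin{lemma}\label{lemlift}
Suppose that $0$ is not critical. There are $c_0,\eps_0>0$ such that, for all $M,T>0$, system (\ref{nom}) has a trajectory $(z,v)$ with $z(0)=0$ and the following properties. Its entries are constants plus decaying exponential polynomials. For any $\delta$ and any function $e$ with $e\ge\delta\one$ on $[0,T]$ and $e\ge(\delta-M)\one$ afterwards,
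\begin{equation}\label{lift}
e(t)+C_ez(t)\ge\big(\delta-c_0M\ex^{-\eps_0T}\big)\one,\qquad t\ge0 .
\end{equation}
\end{lemma}

Such a trajectory is generated by a stable linear system with a constant input. Superposing it on a stabilizing controller of the form (\ref{guard}) therefore gives another stabilizing controller of that form.

\begin{lemma}\label{lempulse}
Suppose that no $\lambda\ge0$ is critical. For every small $\eps>0$ there are an integer $\nu\ge1$ and a trajectory $(z_*,v_*)$ of (\ref{nom}), whose entries are decaying exponential polynomials, such that $z_*(0)=0$ and $C_ez_*(t)\ge t^\nu\ex^{-\eps t}\one$ for all $t\ge0$.
\end{lemma}

\section{Problem Solution}\label{secps}
All our protocols exchange the messages $m_i=(\eta_i,s_i)$, with $m_0=(w,0)$. Here $s_i$ obeys (\ref{eqs}), and $\eta_i$ is the distributed observer of \cite{SH12a} with unit gain:
\begin{equation}\label{eqeta}
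\dot\eta_i=S\eta_i+\sum_{j=0}^Na_{ij}(t)(\eta_j-\eta_i),\qquad\eta_i(0)=0 .
\end{equation}
Substitution shows that, on every network,
\begin{equation}\label{ident}
\eta_i(t)=(1-s_i(t))\,w(t).
\end{equation}
Thus $s_i$ tells the agent what fraction of $w$ is still missing from its estimate. The agent filters both signals by
\begin{equation}\label{filter}
\begin{aligned}
\dot{\hat\eta}&=S\hat\eta+\gamma(\eta_i-\hat\eta),&\hat\eta(0)&=0\\
\dot{\hat s}&=\gamma(s_i-\hat s),&\hat s(0)&=1
\end{aligned}
\end{equation}
using either the \emph{constant gain} $\gamma=\eps$ or the \emph{gated gain}
\begin{equation}\label{gate}
\gamma=\eps\max\{0,\,1-s_i/\hat s\}.
\end{equation}
The gate stops the filter whenever the network offers a worse estimate than the one it holds. Given a guard (\ref{guard}), we put $Y=C_y\Pi+H_y$ and apply
\begin{equation}\label{law}
\begin{aligned}
\dot\zeta&=A_c\zeta+B_c(y-Y\hat\eta)+b\,\hat s,\qquad\zeta(0)=\zeta_0\\
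u&=C_c\zeta+D_c(y-Y\hat\eta)+\Gamma\hat\eta .
\end{aligned}
\end{equation}

\begin{lemma}\label{lemkey}
Assume (A.1)--(A.3), and let (\ref{guard}) be a guard for $K_0$. There are a bounded open set $\gO\supset K_0$ and $\eps>0$ with the following property. Let $s_i$ be any continuous function with values in $[0,1]$ that tends to zero, and let (\ref{ident}) hold. Then (\ref{filter})--(\ref{law}) give $e(t)>0$ for all $t\ge0$, and $x-\Pi w\to0$, from every $\chi\in\gO$. If $s_i$ is nonincreasing, the same holds with the constant gain.
\end{lemma}

\begin{IEEEproof}
The difference $d=\hat\eta-(1-\hat s)w$ satisfies $\dot d=(S-\gamma I)d$ and $d(0)=0$. Hence $\hat\eta=(1-\hat s)w$. We claim that
\begin{equation}\label{slow}
\hat s>0,\qquad-\eps\hat s\le\dot{\hat s}\le0,\qquad\hat s(t)\to0 .
\end{equation}
With the gated gain, $\dot{\hat s}=-\eps\hat s\max\{0,1-s_i/\hat s\}^2$. This gives the first two claims, and it excludes a positive limit because $s_i\to0$. With the constant gain, $\hat s(t)$ is a weighted average of $1$ and the past values of $s_i$. So $\hat s\ge s_i\ge0$ when $s_i$ is nonincreasing, and (\ref{slow}) follows again.

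Put $x'=x-\Pi\hat\eta$ and $u'=u-\Gamma\hat\eta$. Using (A.3) and $\dot{\hat\eta}=S\hat\eta-\dot{\hat s}w$, we obtain
\[
\begin{aligned}
\dot x'&=Ax'+Bu'+E\hat sw+\dot{\hat s}\,\Pi w\\
y-Y\hat\eta&=C_yx'+H_y\hat sw\\
e&=C_ex'+H_e\hat sw .
\end{aligned}
\]
Apart from the term $\dot{\hat s}\,\Pi w$, this is the isolated agent under its guard, with $w$ and $b$ both multiplied by $\hat s$.

Let $A_{cl}$ be the closed-loop matrix of the guard, and let $\xi^g$ and $e^g$ be the closed-loop state and error that the guard produces from $\chi$. Since $A_{cl}$ is Hurwitz and (A.1) holds, they depend continuously on $\chi$, uniformly in $t$. So on some bounded open $\gO\supset K_0$ the state $\xi^g$ is uniformly bounded and $e^g\ge\delta\one/2$. The difference $\Delta=(x',\zeta)-\hat s\,\xi^g$ satisfies
\[
\dot\Delta=A_{cl}\Delta+\dot{\hat s}\big((\Pi w,0)-\xi^g\big),\qquad\Delta(0)=0 .
\]
By (\ref{slow}) and Lemma~\ref{lemslow}, $|\Delta|\le c\eps\hat s$, where $c$ does not depend on $s_i$, on $\chi\in\gO$ or on small $\eps$. Therefore
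\begin{equation}\label{shape}
|e(t)-\hat s(t)e^g(t)|\le c\,\eps\,\hat s(t),
\end{equation}
and $e>0$ once $c\eps<\delta/2$. Finally, $x-\Pi w=x'-\hat s\,\Pi w$ is bounded by a multiple of $\hat s$, so it tends to zero.
\end{IEEEproof}

\begin{theorem}\label{thm1}
Under (A.1)--(A.5), the following are equivalent.
\begin{enumerate}
\item[(a)] Some protocol solves Problem~\ref{P1} on switching networks.
\item[(b)] For every model, every cell of $K$ has a safe input.
\item[(c)] For every model, every cell of $K$ has a guard.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a)$\Rightarrow$(b). Fix $\chi\in K$. Consider a single agent, with $a_{10}=0$ before time $T$ and $a_{10}=1$ afterwards. This is a switching network. Let $u^T$ be the input that the protocol produces from $\chi$. By uniqueness of solutions, it produces the same input on $[0,T)$ from every point of $\gO\cap(\chi+\gN)$. Lemma~\ref{lemmargin} shows that $u^T$ gives $e\ge\delta\one$ on $[0,T]$ from all of $K_\chi$, with $\delta$ independent of $T$. By Lemma~\ref{lemzero}, $0$ is not critical.

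Now apply $u^T$ for all time from any $\chi'\in K_\chi$. The resulting trajectory differs from the one starting at $\chi$ by $\ex^{\hat At}(\chi'-\chi)$, which is uniformly bounded. Since the error from $\chi$ is nonnegative, the error from $\chi'$ is at least $(\delta-M)\one$, with $M$ independent of $T$ and $\chi'$. Choose $T$ with $c_0M\ex^{-\eps_0T}<\delta$, and add to $u^T$ the input $v$ of Lemma~\ref{lemlift}. The state remains bounded, so the sum is a safe input.

(b)$\Rightarrow$(c). Let $u^s$ be a safe input for $K_\chi$, with margin $\delta$. By Lemma~\ref{lemzero}, $0$ is not critical. Choose $F$ and $L$ with $A+BF$ and $A+LC_y$ Hurwitz, and consider
\begin{equation}\label{obs}
\dot{\hat x}=A\hat x+Bu+L(C_y\hat x-y),\qquad\hat x(0)=0 .
\end{equation}
Under $u^s$, all points of $K_\chi$ give the same observer trajectory $\hat x^s$. It is bounded because $x$ and $w$ are bounded. Let $f_T=u^s-F\hat x^s$ on $[0,T]$ and $f_T=0$ afterwards. The law $u=F\hat x+f_T$ reproduces $u^s$ on $[0,T]$. As $(x,\hat x)(T)$ is bounded uniformly in $T$, this law also gives a bound on $\sup_t|e(t)|$ over $K_\chi$ that is independent of $T$.

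Linear combinations of $\ex^{-kt}$, $k\ge1$, are dense in $L^1(0,\infty)$. Replacing $f_T$ by a close enough combination changes $e$ by less than $\delta/2$ at all times, and gives a stabilizing controller of the form (\ref{guard}). For large $T$, Lemma~\ref{lemlift} turns it into a guard.

(c)$\Rightarrow$(a). For each $\chi\in K$, Lemma~\ref{lemkey} gives a gated controller that works within some distance $2r_\chi>0$ of $K_\chi$. By compactness there is $d_\chi>0$ such that every point of $K$ within distance $2d_\chi$ of $\chi+\gN$ lies within distance $r_\chi$ of $K_\chi$. Let $U_\chi$ be the open $d_\chi$-neighbourhood of $\chi+\gN$, and cover $K$ by finitely many of these sets.

The agent runs (\ref{eqs}) and (\ref{eqeta}) from time $0$, and applies $u=0$ on $[0,\tau]$. Take $\tau$ and the bounded open set $\gO\supset K$ so small that three conditions hold from all of $\gO$:
\begin{itemize}
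\item $e>0$ on $[0,\tau]$, which is possible by (A.4);
\item the state $\chi_\tau=(x(\tau),w(\tau))$ lies in the finite cover;
\item the distance from $\chi_\tau$ to $K$ is less than all the corresponding $d_\chi$ and $r_\chi$.
\end{itemize}
The measurement on $[0,\tau]$ determines $\chi_\tau$ modulo $\gN$, so the agent can select a set $U_\chi$ of the cover that contains $\chi_\tau$. A point of $K$ nearest to $\chi_\tau$ is then within $2d_\chi$ of $\chi+\gN$. Hence $\chi_\tau$ is within $2r_\chi$ of $K_\chi$. At time $\tau$ the agent starts the corresponding controller (\ref{filter})--(\ref{law}). Lemmas~\ref{lemnet} and~\ref{lemkey} give $e>0$ and $x-\Pi w\to0$ on every switching network, which solves Problem~\ref{P1}.
\end{IEEEproof}

If $K$ itself has a guard, the selection step is unnecessary, and the gate (\ref{gate}) is the only nonlinearity. On fixed networks the gate can then be removed as well.

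\begin{theorem}\label{thm2}
Under (A.1)--(A.5), a linear protocol solves Problem~\ref{P1} on fixed networks if and only if, for every model, $K$ has a guard. If each $K$ is a single cell, this is equivalent to the conditions of Theorem~\ref{thm1}.
\end{theorem}

\begin{IEEEproof}
Suppose that guards exist. With the constant gain, (\ref{eqs}), (\ref{eqeta}), (\ref{filter}) and (\ref{law}) form a linear protocol. On a fixed network the closed-loop matrix is block triangular. Its diagonal blocks are $-\gL$, $I\otimes S-\gL\otimes I$ and, for each agent, $-\eps$, $S-\eps I$ and $A_{cl}$. All are Hurwitz, since the spectrum of $S$ is imaginary. Lemmas~\ref{lemnet} and~\ref{lemkey} give the remaining properties.

Conversely, let (\ref{linprot}) solve the problem. With $\xi=(x,\zeta)$, an agent and its controller obey equations of the form
\begin{equation}\label{cl}
\dot\xi=\gA\xi+\gE w+\gB\mu,\qquad m=\gC\xi+J_yH_yw .
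\end{equation}
Connect one agent to the leader with weight $a>0$. Then $\gA_a=\gA-a\gB\gC$ is Hurwitz for every $a>0$. So $\gA$ has no eigenvalue with positive real part, and $|\ex^{\gA t}|\le c(1+t)^k$ for some $k$.

Let $\xi^0$ and $e^0$ be the state and error for $\mu=0$. As $a\to0$, the trajectories converge to $\xi^0$ uniformly on bounded intervals. Hence $e^0\ge0$ from all of $\gO$. For $\mu=0$, initial conditions that differ by an element of $\gN$ produce the same input, so Lemma~\ref{lemmargin} gives
\begin{equation}\label{e0}
e^0(t)\ge\delta\one\qquad\text{for all }t\ge0,\ \chi\in K .
\end{equation}
Lemma~\ref{lemzero}, applied to the trajectories with small $a$, shows that $0$ is not critical.

Next delete the leader's message, that is, set $\mu=-am$. This is a controller of the form (\ref{guard}) with closed-loop matrix $\gA_a$. Let $\xi^a$ and $e^a$ be its state and error, and let $D_T$ be the maximum of $|\xi^a-\xi^0|$ over $[0,T]$ and $\chi\in K$. Since $|\xi^0(t)|\le c(1+t)^{k+1}$, variation of constants gives
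\[
D_T\le c\,a\,T^{k+1}\big(D_T+T^{k+1}\big),\qquad T\ge1 .
\]
For $T_a=a^{-1/(2k+3)}$ we obtain $D_{T_a}\to0$ as $a\to0$. Thus $e^a\ge\delta\one/2$ on $[0,T_a]$ for small $a$.

It remains to bound $e^a$ after $T_a$. The solution $Q_a$ of $\gA_a^TQ_a+Q_a\gA_a=-I$ is positive definite and rational in $a$. Its norm therefore grows at most like a power of $1/a$, and its least eigenvalue is at least $1/(2|\gA_a|)$. For $a\le1$ the forcing term in the equation for $\xi^a$ is uniformly bounded, so $\xi^TQ_a\xi$ decreases along $\xi^a$ whenever $|\xi^a|>c|Q_a|$. Consequently $\sup_t|e^a(t)|\le ca^{-l}$ on $K$, for some $l$. Since $a^{-l}\ex^{-\eps_0T_a}\to0$, Lemma~\ref{lemlift} turns this controller into a guard for $K$ when $a$ is small.

The last statement follows from Theorem~\ref{thm1}(c).
\end{IEEEproof}

On a switching network, an agent that has almost converged may be connected to one that knows nothing. A linear protocol then pulls it away from the reference, and it must leave on the correct side. This leads to a different condition.

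\begin{theorem}\label{thm3}
Under (A.1)--(A.5), a linear protocol solves Problem~\ref{P1} on switching networks if and only if no model has a critical number $\lambda\ge0$.
\end{theorem}

\begin{IEEEproof}
Suppose that (\ref{linprot}) solves the problem. Fixed networks are switching networks, so the proof of Theorem~\ref{thm2} applies. Thus $0$ is not critical, (\ref{e0}) holds, and $\gA_1=\gA-\gB\gC$ is Hurwitz.

Assume that $\lambda>0$ is critical, and let $\beta$ be as in (\ref{beta}). On every network $\beta$ is bounded, so
\begin{equation}\label{budget}
\beta(t)=\int_t^\infty\ex^{-\lambda(r-t)}g^Te(r)\,dr .
\end{equation}
It follows that $\beta(t)\to0$ and $0\le\beta(T+\tau)\le\ex^{\lambda\tau}\beta(T)$ for all $T,\tau\ge0$.

Fix $\chi\in K$. Let $(\xi^0,\beta^0)$ belong to the isolated agent, and let $(\xi^L,\beta^L)$ belong to an agent that always follows the leader with weight $1$. Take two copies of the model, both starting from $\chi$, on the switching network whose only nonzero weights are
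\[
\begin{aligned}
a_{10}&=1&&\text{on }[0,T)\\
a_{12}&=1&&\text{on }[T,T+\tau)\\
a_{10}=a_{20}&=1&&\text{on }[T+\tau,\infty).
\end{aligned}
\]
Agent $1$ follows $\xi^L$ until time $T$, and agent $2$ follows $\xi^0$ until time $T+\tau$. On the middle interval, the difference of their states evolves with the matrix $\gA_1$. With $\ell=[\,p^T\ 0\,]$ and $\Delta=\xi^0-\xi^L$, the bounds on $\beta$ for agent $1$ read
\[
0\le\beta^0(T+\tau)-\ell\,\ex^{\gA_1\tau}\Delta(T)\le\ex^{\lambda\tau}\beta^L(T).
\]
For fixed $\tau$, the middle term is an exponential polynomial in $T$ that tends to zero. Its persistent part vanishes, and evaluating that part at $T=0$ gives
\[
(\beta^0)^\sharp(\tau)=\ell\,\ex^{\gA_1\tau}\Delta^\sharp(0),\qquad\tau\ge0 .
\]
The right side decays, so $(\beta^0)^\sharp=0$. By (\ref{beta}), $g^Te^0$ tends to zero. This contradicts (\ref{e0}).

Conversely, suppose that no $\lambda\ge0$ is critical. Take any stabilizing controller (\ref{guard}) with $b=0$, which exists by (A.2). Choose $\eps\in(0,1)$ so small that $|\ex^{A_{cl}t}|\le c\ex^{-\eps t}$ and Lemma~\ref{lempulse} applies. Let $\nu$ and $(z_*,v_*)$ be as in that lemma, and put $\varphi(t)=t^\nu\ex^{-\eps t}$. Replace (\ref{filter}) by the chain
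\[
\dot\eta^{(k)}=S\eta^{(k)}+\eta^{(k-1)}-\eta^{(k)},\qquad\eta^{(k)}(0)=0
\]
for $k=1,\dots,\nu$, where $\eta^{(0)}=\eta_i$. Use $\hat\eta=\eta^{(\nu)}$ in (\ref{law}). As before $\hat\eta=(1-\hat s)w$, but now
\[
\hat s=\ex^{-t}\sum_{k=0}^{\nu-1}\frac{t^k}{k!}+\frac{t^{\nu-1}\ex^{-t}}{(\nu-1)!}*s_i .
\]

In the coordinates $(x-\Pi w,\zeta)$, the closed loop has matrix $A_{cl}$ and is driven only by $\hat sw$. Write $e=e_A+e_B$, where $e_B$ is the zero state response to the convolution term in $\hat s$. The part $e_A$ does not depend on the network, and $e_A(0)=\hat C_e\chi$. Let $\gO\supset K$ be bounded and open, with $\hat C_e\chi>0$ on its closure. There are $\tau,c_1>0$ such that, on all networks and from all of $\gO$,
\[
e_A>0\text{ on }[0,\tau],\quad|e_A|\le c_1\ex^{-\eps t},\quad|e_B|\le c_1\,\varphi*s_i .
\]
The last bound uses $\ex^{-\eps t}*(t^{\nu-1}\ex^{-t})\le\varphi$.

Since $z_*(0)=0$, the pair $M(z_*+z_**s_i,\ v_*+v_**s_i)$ is a trajectory of (\ref{nom}) with zero initial state. It is generated by a stable linear filter with input $s_i$ and a fixed initial state. After superposing it, the error is at least
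\[
e_A+M\varphi\,\one+(M-c_1)(\varphi*s_i)\one .
\]
This is positive for all $t$ if $M>c_1\max\{1,\tau^{-\nu}\}$. Since $s_i\to0$, we have $x-\Pi w\to0$. The protocol is linear, and on a fixed network its closed-loop matrix is block triangular with Hurwitz diagonal blocks.
\end{IEEEproof}

Finally we make condition (b) of Theorem~\ref{thm1} explicit when $(A,B,C_e)$ is right invertible. By the canonical form of Morse \cite{M73}, a state feedback and changes of coordinates bring (\ref{nom}) to the form
\begin{equation}\label{morse}
\begin{aligned}
\dot z_1&=A_{11}z_1+G_1e\\
\dot z_2&=A_{22}z_2+B_{22}v_2+G_2e\\
\dot z_3&=A_{33}z_3+B_{33}v_3+G_3e,\qquad e=T_eC_{33}z_3 .
\end{aligned}
\end{equation}
Here the eigenvalues of $A_{11}$ are the invariant zeros, $(A_{22},B_{22})$ is controllable, $T_e$ is invertible, and $(A_{33},B_{33},C_{33})$ consists of one chain of integrators for each output. Let $Pz$ be the spectral component of $z_1$ for the open right half plane, and write its equation as
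\[
\frac{d}{dt}Pz=Z\,Pz-Ge .
\]
The pair $(Z,G)$ is controllable because $(A,B)$ is stabilizable. The \emph{envelope} $h$ of the cell $K_\chi$ has components
\[
h_j(t)=\max_{\chi'\in K_\chi}\big(\hat C_e\ex^{\hat At}(\chi-\chi')\big)_j .
\]
It is bounded and Lipschitz by Lemma~\ref{lemmargin}.

\begin{theorem}\label{thm4}
Assume (A.1)--(A.4), and let $(A,B,C_e)$ be right invertible with no invariant zero on the imaginary axis. The cell of $\chi=(x_0,w_0)$ has a safe input if and only if
\begin{equation}\label{test}
p^TP(x_0-\Pi w_0)>\int_0^\infty p^T\ex^{-Zt}G\,h(t)\,dt
\end{equation}
for every $p\ne0$ such that $p^T\ex^{-Zt}G\ge0$ for all $t\ge0$.
\end{theorem}

\begin{IEEEproof}
An input is safe if and only if, from $\chi$, it gives a bounded $z$ and $e\ge h+\delta\one$ for some $\delta>0$. For bounded $e$, the component $Pz$ is bounded if and only if
\begin{equation}\label{moment}
Pz(0)=\int_0^\infty\ex^{-Zt}Ge(t)\,dt .
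\end{equation}
By controllability, $p^T\ex^{-Zt}G$ is not identically zero when $p\ne0$. This proves necessity.

For sufficiency, let $\gF$ be the convex set of smooth functions $e$ with three properties: $e$ and each of its derivatives are bounded, $e$ agrees near $t=0$ with the free response $C_e\ex^{At}z(0)$, and $e\ge h+\delta\one$ for some $\delta>0$. By (A.4), the free response exceeds $h$ near $t=0$. Mollify $h$, add a small positive constant, and join the result to the free response by a smooth cutoff. This gives a uniformly bounded sequence in $\gF$ that converges to $h$ on $(0,\infty)$.

In (\ref{morse}), $z_3$ and $v_3$ are fixed linear combinations of $e$ and its derivatives. Hence every $e\in\gF$ is produced from $z(0)$ by some input, with $z_3$ bounded. A stabilizing feedback $v_2$ keeps $z_2$ bounded, and the stable part of $z_1$ is bounded. It therefore suffices to find $e\in\gF$ that satisfies (\ref{moment}).

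If there is none, separation in finite dimensions gives $p\ne0$ with
\[
p^TPz(0)\le\int_0^\infty p^T\ex^{-Zt}Ge(t)\,dt\qquad\text{for all }e\in\gF .
\]
We may add to $e$ any nonnegative smooth function with compact support in $(0,\infty)$, so $p^T\ex^{-Zt}G\ge0$. Letting $e$ tend to $h$ contradicts (\ref{test}).
\end{IEEEproof}

\begin{remark}
The only information that the designers must share is $S$, the starting time and the message format. Everything else is computed by each agent from its own model and its own set $K$. In \cite{SA18} the observers are made faster than the plants, which requires the Laplacian. Here the filter (\ref{filter}) is made slower than the local loop, which can be done locally. The price is visible in (\ref{shape}): the error decays at a rate of at most $\eps$, and it may first move far away from zero on the permitted side.
\end{remark}

\section{Example}\label{secex}
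We take the matrices $(A,B,C)$ of the MuPAL-$\alpha$ aircraft from \cite[Sec.~V]{SA18}, where $C=C_y=C_e$ selects the sideways velocity and the roll angle. We consider pure tracking, so $E=0$, $H_y=0$ and $e=Cx-r$ with $r=-H_ew$.

As reported in \cite{SA18}, the system has a zero at $-50.54$ and a double zero at $\lambda_0\approx11.11$. Both commands reach the rigid-body states through the same first-order delay approximation, which vanishes at $\lambda_0$. Hence $C(\lambda_0I-A)^{-1}B=0$, and we may take
\[
P=C(\lambda_0I-A)^{-1},\qquad Z=\lambda_0I_2,\qquad G=I_2 .
\]
Let $K=\{x_0\}\times W$, which is a single cell. Since $\Pi w$ is a bounded state trajectory with output $r$, we have $P\Pi w_0=\int_0^\infty\ex^{-\lambda_0t}r(t)\,dt$. Condition (\ref{test}) becomes
\begin{equation}\label{extest}
(Px_0)_j>\int_0^\infty\ex^{-\lambda_0t}\max_{w_0\in W}r_j(t)\,dt,\qquad j=1,2 .
\end{equation}

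Suppose that the aircraft starts in trim, so $Ax_0+Bu_0=0$ for some $u_0$, with $Cx_0=(V_0,\phi_0)$. Then $\lambda_0Px_0=Cx_0$. Let the velocity reference be an unknown constant in $[V_-,V_+]$, and let the roll reference be $\alpha\sin t$ with unknown amplitude $|\alpha|\le\bar\alpha$. The Laplace transform of $|\sin t|$ is $\coth(\pi\lambda/2)/(\lambda^2+1)$, so (\ref{extest}) reads
\begin{equation}\label{exbound}
V_+<V_0,\qquad\bar\alpha<\frac{\lambda_0^2+1}{\lambda_0}\tanh\Big(\frac{\pi\lambda_0}{2}\Big)\phi_0\approx11.2\,\phi_0 .
\end{equation}
Assumptions (A.1)--(A.5) hold when $V_+<V_0$ and $\phi_0>0$. In that case the theorems give three conclusions.
\begin{enumerate}
\item If (\ref{exbound}) holds, one linear protocol avoids overshoot in both outputs for any number of aircraft on any fixed network. With the gate (\ref{gate}), it does so on any switching network.
\item If (\ref{exbound}) fails, no linear protocol solves Problem~\ref{P1} on fixed networks, and no protocol of any kind solves it on switching networks.
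\item Since $\lambda_0$ is critical, no linear protocol solves the problem on switching networks, however small $W$ is.
\end{enumerate}

\section{Conclusion}\label{secconc}
Under (A.1)--(A.5), nonovershooting regulation on unknown networks reduces to a problem for one isolated agent, which must keep its errors away from zero. A guard for that agent becomes a cooperative regulator through one extra consensus variable and a slow filter. For protocols that do not depend on the network, Theorems~\ref{thm1} and~\ref{thm2} thus characterize the permissible initial uncertainty, whose size was left open in \cite{SA18}. Theorem~\ref{thm4} makes the first characterization explicit for right invertible agents without imaginary zeros. Theorem~\ref{thm3} identifies the agents for which switching rules out every linear protocol (\ref{linprot}).

Some questions remain. When $K$ meets several cells, we have no closed-form test for the existence of a single guard. We have not treated ramps or growing references, and our necessary conditions do not cover outputs that an agent can regulate without the network. We have also not optimized the rate of convergence or the size of the transient.

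\section{Appendix}
\underline{Proof of Lemma \ref{lemslow}}:
Let $|\ex^{A_0t}|\le c\ex^{-2\omega t}$ with $\omega>0$, and take $\eps\le\omega$. For $r\le t$ we have $\kappa(r)\le\ex^{\eps(t-r)}\kappa(t)$. Hence
\[
\int_0^t\ex^{-2\omega(t-r)}|\dot\kappa(r)|\,dr\le\eps\,\kappa(t)/\omega,
\]
and the claim follows by variation of constants. \hfill$\blacksquare$

\medskip
\underline{Proof of Lemma \ref{lemerl}}:
Write $R(\lambda-\eps)=\sum_{k=0}^dr_k\lambda^k$ with $r_d\ne0$. This polynomial is positive on $[0,\infty)$, so it is at least $2c(1+\lambda)^d$ there, for some $c>0$. For $t>0$,
\[
R(d/dt)\varphi(t)=\varphi(t)\sum_{k=0}^dr_k\,\theta_{\nu,k}\,(\nu/t)^k
\]
where $\theta_{\nu,k}=\nu(\nu-1)\cdots(\nu-k+1)/\nu^k$ tends to $1$ as $\nu\to\infty$. For large $\nu$, the sum is at least $c(1+\nu/t)^d\ge c$. The case $t=0$ follows by continuity. \hfill$\blacksquare$

\medskip
\underline{Proof of Lemma \ref{lemmargin}}:
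Split $\gN=\gN_-\oplus\gN_0$ into the spectral subspaces of $\hat A$ for eigenvalues with negative and with nonnegative real part. The vectors $x$ with $(x,0)\in\gN_0$ form an $A$-invariant subspace of $\ker C_y$ with no stable eigenvalue. By detectability it is zero. So the projection $(x,w)\mapsto w$ is injective on $\gN_0$, and it intertwines $\hat A$ with $S$. By (A.1), $\ex^{\hat At}$ is bounded on $\gN_0$ for all $t\in\real$. This proves the first claim.

By (A.5), for each $j$ there is $n_j\in\gN_0$ with $(\hat C_en_j)_j=-1$. Choose $\delta>0$ so that $\chi'+\delta\ex^{-\hat At}n_j\in\gO$ for all $\chi'\in K$, $t\ge0$ and $j$. Let $\chi'\in K_\chi$ and $t\in[0,T]$. The perturbed point lies in $\gO\cap(\chi+\gN)$, and the perturbation lowers $e_j(t)$ by exactly $\delta$. Hence $e_j(t)\ge\delta$ from $\chi'$. \hfill$\blacksquare$

\medskip
\underline{Proof of Lemma \ref{lemzero}}:
If $0$ were critical, (\ref{beta}) would give $\beta(t)\le\beta(0)-\delta Tg^T\one$ for all $t\ge T$. But $\limsup|\beta(t)|$ has a bound that does not depend on $T$, which is a contradiction for large $T$. \hfill$\blacksquare$

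\medskip
\underline{Proof of Lemma \ref{lemlift}}:
Choose $(\bar z,\bar v)$ with $A\bar z+B\bar v=0$ and $C_e\bar z\ge2\cdot\one$, and choose $F$ with $A+BF$ Hurwitz. Put
\[
\kappa(t)=M\min\{1,\ex^{\eps_0(t-T)}\},\qquad v=Fz+\kappa(\bar v-F\bar z).
\]
Then $\Delta=z-\kappa\bar z$ satisfies $\dot\Delta=(A+BF)\Delta-\dot\kappa\bar z$ and $\Delta(0)=-M\ex^{-\eps_0T}\bar z$. By Lemma~\ref{lemslow}, for a small $\eps_0$ that does not depend on $M$ or $T$,
\[
C_ez(t)\ge\big(\kappa(t)-cM\ex^{-\eps_0T}\big)\one .
\]
By the Weierstrass theorem, $\kappa$ is a uniform limit on $[0,\infty)$ of polynomials in $\ex^{-t}$. Using a close enough polynomial in the formula for $v$ preserves the inequality with $c_0=2c$ in place of $c$, and gives $(z,v)$ the required form. Since $\kappa\ge0$, and $\kappa=M$ after $T$, we obtain (\ref{lift}). \hfill$\blacksquare$

\medskip
\underline{Proof of Lemma \ref{lempulse}}:
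Choose $F$ with $A_F=A+BF$ Hurwitz, and define the polynomial matrices
\[
\begin{aligned}
X(\lambda)&=\mathrm{adj}(\lambda I-A_F)B\\
V(\lambda)&=FX(\lambda)+\det(\lambda I-A_F)I
\end{aligned}
\]
and $R=C_eX$. Then $(\lambda I-A)X=BV$. For $\lambda\ge0$, every solution of $(\lambda I-A)z=Bv$ has $z$ in the range of $X(\lambda)$. So for each $\lambda\ge0$ some vector $q$ satisfies $R(\lambda)q>0$. We show that $q$ can be chosen polynomial in $\lambda$.

Order the field of real rational functions by their sign near $+\infty$. Gordan's theorem holds over every ordered field. A nonzero nonnegative vector $g$ over this field with $g^TR=0$ would give a contradiction when evaluated at a large real $\lambda$. Hence, after clearing denominators, there is a polynomial vector $q_\infty$ with $Rq_\infty>0$ for all large $\lambda$.

By a partition of unity, there is a continuous $q_c$ on $[0,\infty)$ with $Rq_c>0$ everywhere and $q_c=q_\infty$ for large $\lambda$. Each component of $Rq_c$ has a positive infimum, because it is eventually a positive polynomial. Let $d$ be the degree of $R$. The function $(1+\lambda)^d(q_c-q_\infty)$ is continuous with compact support, so it is a uniform limit of polynomials in $1/(1+\lambda)$. Also $R(\lambda)/(1+\lambda)^d$ is bounded. For a close enough approximant $\tilde q$, the vector $q_\infty+(1+\lambda)^{-d}\tilde q$ therefore still has a positive image under $R$. Multiplying it by a power of $1+\lambda$ gives a polynomial vector $q$ with $Rq>0$ on $[0,\infty)$.

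For small $\eps$ we have $Rq>0$ on $[-\eps,\infty)$. Let $\varphi(t)=t^\nu\ex^{-\eps t}$, and put
\[
z_*=(Xq)(d/dt)\,\varphi,\qquad v_*=(Vq)(d/dt)\,\varphi .
\]
This is a trajectory of (\ref{nom}). For large $\nu$ we have $z_*(0)=0$, and Lemma~\ref{lemerl} gives $C_ez_*\ge c\varphi\,\one$. Dividing by $c$ completes the proof. \hfill$\blacksquare$

\end{document}
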